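\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{The Secrecy Rate Region of the Pure-Loss Bosonic Broadcast Channel, With and Without a Public Quantum Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies an optical transmitter that sends independent confidential messages to $K$ receivers over a pure-loss bosonic channel, under a mean photon number constraint. The codewords may be arbitrary entangled states, and an eavesdropper may hold any part of the light that does not reach the strongest receiver. We first determine the whole capacity-equivocation region, for all transmissivities, all sets of messages and any finite number of such eavesdroppers. Superposition of Gaussian coherent-state codes, combined with hashing, is optimal. The secrecy capacity region with an external eavesdropper and the layered secrecy region are special cases. We then give the transmitter free use of a public quantum channel, which treats the receivers and one eavesdropper identically, and find the secrecy capacity region in closed form. Such a channel has no secrecy capacity of its own, and a classical public channel is useless here. Yet for two receivers of unequal strength, both stronger than the eavesdropper, it strictly enlarges the region at every positive photon budget. Both converses rest on single-crossing properties of the output entropy as a function of the transmissivity.
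\end{abstract}

\section{Introduction}

Information theoretic secrecy began with Shannon \cite{shannon}. Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck} showed that channel noise can take the place of a key. Bagherikaram, Motahari and Khandani \cite{bmk} asked how two receivers should share this resource against an outside eavesdropper. Their answer for degraded channels was secret superposition coding, with Gaussian codebooks when the noise is Gaussian. Ekrem and Ulukus \cite{eu} treated any number of receivers and antennas. They also pointed out that the usual converse for the Gaussian broadcast channel does not extend to this problem. The entropy power inequality compares two outputs, while a secrecy converse must compare three. Such a comparison follows from Costa's stronger inequality \cite{costa}, or from the single-crossing property of the minimum mean-square error (MMSE) \cite{gwsv}.

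At optical frequencies the pure-loss bosonic channel replaces the Gaussian channel. Guha, Shapiro and Erkmen found its broadcast capacity region \cite{gse1} and its single-receiver secrecy capacity \cite{gse2}, assuming a minimum output entropy conjecture. An unconditional proof of the second result is in \cite{wq}. The conjecture was proved for one mode in \cite{dtg}. The multimode case, and with it the broadcast region, follows from the entropy photon-number inequality proved in 2026 \cite{epni}; see also \cite{bm}. Pereg, Ferrara and Bloch \cite{pfb} used the same conjecture to solve the case of one common and one confidential message. For three receivers with layered secrecy they obtained only an achievable region. Key distillation with two-way discussion and unlimited energy was settled in \cite{tsw}. The entropy of a lossy state is also known to be concave in the transmissivity \cite{lhhg}. None of these results gives the sharp comparison of three outputs that the problem of \cite{bmk} requires.

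In this paper we solve that problem for the pure-loss channel, with no restriction on the input states or on the amount of loss. Theorem \ref{t2} gives the full trade-off between the rates and the equivocations of all sets of messages at several eavesdroppers. It includes the layered secrecy problem of \cite{pfb}. Theorem \ref{t3} gives the exact secrecy capacity region when a public quantum channel is also available. This is a broadcast version of the symmetric side channels of \cite{ssw,smith}. It does not help a single receiver, but with two receivers of unequal strength, both stronger than the eavesdropper, it strictly enlarges the region. In the optimal scheme the strongest receiver's layer uses all the photons of the main channel, and all other layers travel on the public channel.

Our converses follow the MMSE strategy of \cite{eu,gwsv}. We write the derivative of the entropy as an integral of quadratic forms of the kind studied in \cite{lr}. We compare these forms by data processing, as in the quantum Stam inequality \cite{ks}. The operator to which we apply them is the thermal-balance defect that also appears in \cite{epni}. The main additional tool is Lemma \ref{l1}, an operator inequality that needs only the \emph{weaker} of two outputs to receive at most half of the light. Every pair of receivers meets this condition. The proof of the lemma uses a power series with nonnegative coefficients, a device applied to the purity in \cite{lhhg}. We do not use the entropy photon-number inequality.

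Section II describes the model. Section III proves the entropy inequalities. Section IV establishes the capacity-equivocation region, and Section V treats the public quantum channel. Section VI concludes.

\section{Preliminaries}

Logarithms are natural, $H$ is the von Neumann entropy, and $[x]^+=\max(x,0)$. We write $W_S=(W_j)_{j\in S}$, and use $W_{>k}$ and $W_{\ge k}$ in the same way. The entropy of a thermal state with mean photon number $x$ is
\begin{equation}\label{eg}
g(x)=(x+1)\log(x+1)-x\log x=\int_0^1\log\Big(1+\frac xs\Big)\,ds .
\end{equation}
The input $X^n$ consists of $n$ modes with annihilation operators $a_1,\dots,a_n$. The \emph{energy} of a state is the mean of $\sum_l a_l^\dagger a_l$. The pure-loss channel $\cL_\eta$ outputs the modes $\sqrt\eta\,a_l+\sqrt{1-\eta}\,v_l$, where the $v_l$ are in the vacuum. We call its output $Y_\eta$. Note that $\cL_\kappa\cL_\eta=\cL_{\kappa\eta}$.

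In the broadcast channel, a passive network with vacuum ancillas divides the input. Receiver $k$ obtains $Y_{\eta_k}$, where
\[
\eta_1\ge\dots\ge\eta_K>0,\qquad \eta_1+\dots+\eta_K\le1 .
\]
In particular $\eta_k\le1/2$ for $k\ge2$. We put $\eta_{K+1}=0$. An eavesdropper obtains $Y_\xi$ for some $\xi\in[0,1-\eta_1]$. It may be an outsider, a receiver other than the first, or a coalition of these, since outputs of total transmissivity $\xi$ are unitarily equivalent to $Y_\xi$ and vacuum modes. We fix a finite set $\Xi\subset[0,1-\eta_1]$ of eavesdroppers and a photon budget $0<N<\infty$.

The messages $W_1,\dots,W_K$ are independent and uniform. A code assigns a state $\rho^w$ of $X^n$ to each message tuple $w$, with average energy at most $nN$. Each receiver estimates its message by an arbitrary measurement of its own output. There is no feedback.

\begin{defi}
Nonnegative rates $R_k$ and equivocation rates $R_e(S,\xi)$, for $S\subseteq\{1,\dots,K\}$ and $\xi\in\Xi$, are achievable if there are codes whose rates tend to $R_k$, whose error probability tends to zero, and for which $\liminf\frac1nH(W_S|Y_\xi)\ge R_e(S,\xi)$. The capacity-equivocation region is the closure of the achievable set.
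\end{defi}

\begin{defi}
The secrecy capacity region against $\xi$ is the closure of the rates achievable with $\frac1nI(W_1,\dots,W_K;Y_\xi)\to0$. The layered secrecy region requires instead that $\frac1nI(W_1,\dots,W_k;Y_{\eta_{k+1}})\to0$ for all $k<K$.
\end{defi}

\begin{defi}\label{d3}
A code with a public quantum channel assigns to each $w$ a state of $X^nF_0F_1\cdots F_K$ whose marginals on $X^nF_k$ are the same for all $k$. The systems $F_k$ have any finite dimension and cost nothing. Receiver $k$ obtains $Y_{\eta_k}F_k$, and the eavesdropper obtains $Y_\xi F_0$.
\end{defi}

We use the following standard facts.

(F1) Entropy is continuous in trace norm on states of bounded energy, also with a finite-dimensional system attached. A change of $\epsilon$ in trace norm changes the conditional entropy of a variable with $M$ values by at most $O(\epsilon\log M)$ plus a term that vanishes with $\epsilon$ \cite{winter}.

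(F2) Let $\sigma$ be the mixture of $d$-mode coherent states with amplitude law $\mathcal{CN}(0,Q)$. Its entropy is $\tr g(Q)$. Draw $e^{nr}$ words with independent $\mathcal{CN}(0,Q')$ letters, and displace $\sigma^{\otimes n}$ by each word. Put $\chi=\tr g(Q+Q')-\tr g(Q)$. If $r<\chi$, a measurement identifies the word with exponentially small expected error. If $r>\chi$, the uniform mixture of the displaced states is exponentially close to its expectation, in expected trace distance. These are the packing and covering lemmas \cite{wilde}. Their typical-projector proofs apply because all the spectra involved are products of geometric laws.

(F3) Let $M$ be classical and $Z$ finite-dimensional. The smooth min-entropy satisfies $H^\epsilon_{\min}(M|Z)\ge H^\epsilon_{\min}(f(M)|Z)$ for every function $f$. Further conditioning on a classical $V$ lowers it by at most $\log|\mathcal V|$. If $V$ is the image of $M$ under a uniformly random binary matrix, the expected trace distance between the state of $VZ$ and one in which $V$ is uniform and independent of $Z$ is at most $O(\epsilon)+(|\mathcal V|e^{-H^\epsilon_{\min}(M|Z)})^{1/2}$ \cite{toma}.

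\section{Output Entropies of the Pure-Loss Channel}

In this section $F$ is a finite-dimensional system, possibly trivial, on which the loss does not act. A state of $X^nF$ is \emph{regular} if, for some $L$, its support is exactly the space with at most $L$ photons, tensored with $F$. It is \emph{shareable} if it extends to $X^nFF'$ with equal marginals on $X^nF$ and $X^nF'$. When $F$ is trivial every state is shareable. The \emph{profile} of a finite ensemble $\{P(u),\rho^u\}$ is
\[
h(\eta)=\frac1n\sum_uP(u)H(\rho^u_\eta),\qquad \rho_\eta=(\cL_\eta\otimes\mathrm{id})(\rho).
\]
We compare profiles with two families of curves, indexed by $\theta\in[0,1]$:
\begin{align*}
\text{type I:}\quad&\psi_\theta(\eta)=g(\eta\theta N),\\
\text{type II:}\quad&\psi_\theta(\eta)=g(m+\eta N)-g(m),\qquad m=1/\theta-1 .
\end{align*}
In both families $\psi_0=0$ (as a limit for type II) and $\psi_1(\eta)=g(\eta N)$. For $\eta>0$ the slope $\psi_\theta'(\eta)$ is continuous and strictly increasing in $\theta$. We say that a function \emph{peaks at} $\eta_*$ if it is nondecreasing on $[0,\eta_*]$ and nonincreasing on $[\eta_*,1]$.

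\begin{thm}\label{t1}
Let $h$ be the profile of an ensemble of regular shareable states with average energy at most $nN$, and let $0<\eta_*\le1/2$.
\begin{itemize}
\item[(a)] $h-\psi_1$ peaks at $0$.
\item[(b)] $h(\xi)\le h(\eta)$ whenever $0\le\xi\le\eta$ and $\xi+\eta\le1$.
\item[(c)] There is a curve $\psi_\theta$ of type II such that $h-\psi_\theta$ peaks at $\eta_*$.
\item[(d)] If $F$ is trivial, there is also such a curve of type I.
\end{itemize}
\end{thm}

\begin{rem}
Only the point of contact $\eta_*$ is limited to $1/2$. The comparison holds on all of $[0,1]$. This is why the strongest receiver may have any transmissivity.
\end{rem}

The proof needs two lemmas.

\begin{lem}\label{l1}
Let $F$ be trivial, $0<\eta'\le\eta\le1$, $\eta'\le1/2$ and $\kappa=\eta'/\eta$. For every state $\rho$ and bounded operator $C$, the operator $\tilde C=\cL_\kappa^*(C)$ satisfies
\begin{equation}\label{eop}
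\tr\rho_\eta\tilde C\tilde C^\dagger\le\kappa\tr\rho_{\eta'}CC^\dagger+(1-\kappa)\tr\rho_{\eta'}C^\dagger C .
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $a$ denote the input modes, in the state $\rho$. Let $v$ and $u$ be two groups of $n$ vacuum modes, and write $\langle\cdot\rangle$ for the expectation in the joint state. For $c\in[-1,1]$, let $C_c$ be the operator $C$ acting on the modes
\[
b_c=\sqrt{\eta'}\,a+\sqrt{1-\eta'}\,\big(cv+\sqrt{1-c^2}\,u\big).
\]
Then $C_c=U_cC_1U_c^\dagger$, where the unitary $U_c$ rotates $v$ into $cv+\sqrt{1-c^2}\,u$. This unitary fixes the vacuum of $v$ and $u$. Its compression to the vacuum of $u$ is $\sum_jc^j\Pi_j$, where $\Pi_j$ projects onto $j$ photons in $v$. Since $C_1$ does not act on $u$,
\[
\langle C_1^\dagger C_c\rangle=f_C(c):=\sum_{j\ge0}c^j\langle C_1^\dagger\Pi_jC_1\rangle .
\]
The coefficients are nonnegative, and $f_C(1)=\tr\rho_{\eta'}C^\dagger C$. Applying this to $C^\dagger$ and conjugating gives $\langle C_cC_1^\dagger\rangle=f_{C^\dagger}(c)$.

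Put $t=\eta'/(1-\eta')\le1$. The modes $b_1$ and $b_{-t}$ are orthogonal, so $C_1^\dagger$ commutes with $C_{-t}$. Hence
\begin{equation}\label{ecomm}
f_{C^\dagger}(-t)=f_C(-t)\le f_C(1).
\end{equation}
Next put $\gamma=\kappa-(1-\kappa)t=(\kappa-\eta')/(1-\eta')\in[0,1]$. Then
\[
b_{\sqrt\gamma}=\sqrt\kappa\,\big(\sqrt\eta\,a+\sqrt{1-\eta}\,v\big)+\sqrt{1-\kappa}\,u .
\]
Thus the compression of $C_{\sqrt\gamma}$ to the vacuum of $u$ is $\tilde C$, acting on modes whose state is $\rho_\eta$. If $\Pi$ projects onto the vacuum of $u$, the left side of (\ref{eop}) equals
\[
\langle C_{\sqrt\gamma}\,\Pi\,C_{\sqrt\gamma}^\dagger\rangle=\langle C_1U_{\sqrt\gamma}^\dagger\,\Pi\,U_{\sqrt\gamma}C_1^\dagger\rangle=f_{C^\dagger}(\gamma).
\]
For $j\ge1$ we have $\gamma^j\le\gamma$ and $(-t)^j\ge-t$. So $\gamma^j\le\kappa+(1-\kappa)(-t)^j$ for all $j\ge0$. Therefore $f_{C^\dagger}(\gamma)\le\kappa f_{C^\dagger}(1)+(1-\kappa)f_{C^\dagger}(-t)$, and (\ref{ecomm}) completes the proof.
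\end{IEEEproof}

Let $\rho$ be regular and $\eta>0$. Then $\rho_\eta$ is regular, because loss creates no photons and its no-loss Kraus operator is invertible on the support. Take a complete eigenbasis $|i\rangle$ of $\rho_\eta$ with eigenvalues $p_i$, and put $A_{ij}=\sum_l|\langle i|a_l|j\rangle|^2$. If $E$ is the energy of $\rho$, then
\begin{equation}\label{esum}
\sum_{i,j}A_{ij}p_j=\eta E,\qquad\sum_{i,j}A_{ij}(p_i-p_j)=n .
\end{equation}
For $0\le s\le1$ define
\[
\mu(\eta,s)=\frac1n\sum_{i,j:\,p_i,p_j>0}A_{ij}\,\frac{p_j(p_i-p_j)}{(1-s)p_j+sp_i}.
\]
Note that $A_{ij}=0$ when $p_j>0=p_i$, since $a_l$ preserves the support. For an ensemble, $\mu$ and $E$ denote averages over $u$. The function $\mu$ plays the role of the MMSE. For $\nu\ge0$ and $0<s<1$, we measure its excess over the value for a thermal input with $\nu$ photons per mode by
\[
z_\nu(\eta,s)=\frac{(\eta\nu+s)^2}{\eta s}\Big(\mu(\eta,s)-\frac{\eta\nu}{\eta\nu+s}\Big).
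\]

\begin{lem}\label{l2}
For an ensemble of regular states with $E\le nN$, and for $0<\eta'\le\eta\le1$, the following hold.
\begin{itemize}
\item[(i)] $\eta h'(\eta)=\int_0^1\mu(\eta,s)\,ds$, and $\partial_s\mu\le-\mu^2/(\eta N)$.
\item[(ii)] $z_N(\eta,s)\le0$.
\item[(iii)] $z_\nu(\eta,s)\le z_\nu(\eta',s)$.
\item[(iv)] If $F$ is trivial and $\eta'\le1/2$, then $z_\nu(\eta,s)\le z_\nu(\eta',s')$ whenever $s\eta'/\eta\le s'\le s$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
The loss equation is $\eta\,\partial_\eta\rho_\eta=\sum_l\big(\frac12\{a_l^\dagger a_l,\rho_\eta\}-a_l\rho_\eta a_l^\dagger\big)$. It gives
\[
\eta\,\partial_\eta H(\rho_\eta)=\sum A_{ij}p_j\log\frac{p_i}{p_j}=n\int_0^1\mu\,ds .
\]
Also $-n\,\partial_s\mu=\sum A_{ij}p_j\big(\frac{p_i-p_j}{(1-s)p_j+sp_i}\big)^2$. The Cauchy--Schwarz inequality over $(u,i,j)$, together with (\ref{esum}), gives the rest of (i).

For a regular state $\sigma$, $x\ge0$ and $0<s<1$, define
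\begin{align*}
d_l(\sigma,x)&=a_l\sigma+x[a_l,\sigma],\qquad\|C\|_{\sigma,s}^2=(1-s)\tr\sigma C^\dagger C+s\tr\sigma CC^\dagger,\\
J(\sigma,x,s)&=\sum_l\sup_C\big\{2\operatorname{Re}\tr C^\dagger d_l(\sigma,x)-\|C\|_{\sigma,s}^2\big\},
\end{align*}
where $C$ is bounded. Maximizing over each matrix entry gives
\[
J(\rho_\eta,x,s)=\sum_{p_i+p_j>0}A_{ij}\frac{((x+1)p_j-xp_i)^2}{(1-s)p_j+sp_i}.
\]
Now use (\ref{esum}) and the identity
\[
\frac{((x+1)p-xq)^2}{(1-s)p+sq}=p+\frac{x^2}{s}(q-p)-\frac{(x+s)^2}{s}\cdot\frac{p(q-p)}{(1-s)p+sq}.
\]
For a single state they yield
\begin{equation}\label{ez}
z_\nu(\eta,s)=\frac En-\nu-\frac{J(\rho_\eta,\eta\nu,s)}{n\eta}.
\end{equation}
Since $J\ge0$, averaging gives (ii).

Let $\kappa=\eta'/\eta$. We have
\[
a_l\cL_\kappa(\sigma)=\sqrt\kappa\,\cL_\kappa(a_l\sigma),\qquad\cL_\kappa([a_l,\sigma])=\sqrt\kappa\,[a_l,\cL_\kappa(\sigma)].
\]
The first relation holds because the ancilla operator annihilates the vacuum. For the second, write the input mode as $\sqrt\kappa$ times the output mode plus a multiple of the discarded mode. A commutator with the discarded mode has zero partial trace. Together the relations give $d_l(\rho_{\eta'},\eta'\nu)=\sqrt\kappa\,\cL_\kappa(d_l(\rho_\eta,\eta\nu))$. Consequently
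\[
J(\rho_{\eta'},\eta'\nu,s')\le\kappa J(\rho_\eta,\eta\nu,s)
\]
provided that $\|\cL_\kappa^*(C)\|_{\rho_\eta,s}^2\le\|C\|_{\rho_{\eta'},s'}^2$ for all $C$. For $s'=s$ this condition is the Kadison--Schwarz inequality, applied to $C$ and $C^\dagger$. By (\ref{ez}), this proves (iii). Under the hypotheses of (iv), we may bound the second term of the norm by Lemma \ref{l1} instead. This gives the condition for $s'=\kappa s$. The condition is affine in $s'$, so it holds on $[\kappa s,s]$, which proves (iv).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t1}]
The profile is continuous on $[0,1]$ and smooth on $(0,1]$. By (\ref{eg}) and Lemma \ref{l2}(i),
\begin{equation}\label{eder}
\frac{d}{d\eta}\big[h(\eta)-g(\eta\nu)\big]=\int_0^1\frac{s\,z_\nu(\eta,s)}{(\eta\nu+s)^2}\,ds .
\end{equation}
Taking $\nu=N$ and using Lemma \ref{l2}(ii) proves (a). Taking $\nu=0$ and using Lemma \ref{l2}(iii) shows that $h$ is concave.

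For (b), divide the input so that three outputs $G,Z,Z'$ have transmissivities $\eta-\xi,\xi,\xi$. Weak monotonicity of entropy gives
\[
H(GZF)+H(GZ'F')\ge H(ZF)+H(Z'F').
\]
Both terms on the left equal $H(\rho_\eta)$, and both terms on the right equal $H(\rho_\xi)$.

By (a) and (b), $0\le h'(\eta_*)\le\psi_1'(\eta_*)$. In either family we can therefore choose $\theta$ so that $\Delta=h-\psi_\theta$ has $\Delta'(\eta_*)=0$. If $\theta=0$, then $\Delta$ peaks at $\eta_*$ by concavity. Assume from now on that $\theta>0$.

For (c), put $y(\eta,s)=\eta N/(s+m+\eta N)$, so that $\eta\Delta'(\eta)=\int_0^1(\mu-y)\,ds$. Let $D(s)=(\mu-y)(\eta_*,s)$, which has integral zero. Since $\partial_sy=-y^2/(\eta N)$, Lemma \ref{l2}(i) gives $D'\le-(\mu+y)D/(\eta_*N)$. Thus $D$ times a positive integrating factor is nonincreasing. So there is an $s_0$ with $D\ge0$ to its left and $D\le0$ to its right.

We have $y=\eta\nu/(\eta\nu+s)$ for $\nu=Ns/(s+m)$. Lemma \ref{l2}(iii) therefore says that $(s+m+\eta N)^2(\mu-y)/\eta$ is nonincreasing in $\eta$. For $\eta\ge\eta_*$ it follows that
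\[
\eta_*\Delta'(\eta)\le\int_0^1D(s)r(s)\,ds=\int_0^1D(s)\big(r(s)-r(s_0)\big)\,ds\le0,
\qquad r(s)=\Big(\frac{s+m+\eta_*N}{s+m+\eta N}\Big)^2,
\]
because $r$ is nondecreasing. For $\eta\le\eta_*$ the function $r$ is nonincreasing, and both inequalities reverse. This proves (c).

For (d), let $\nu=\theta N$. For $x>0$ let $\Omega(x)=\int_0^1s(x+s)^{-2}ds$. Let $\pi_x$ be the law on $(0,1)$ with density $s(x+s)^{-2}/\Omega(x)$, and let $\Phi_x$ be its distribution function. For $0<\kappa\le1$,
\begin{equation}\label{ecoup}
\Phi_{\kappa x}(\kappa s)\le\Phi_x(s)\le\Phi_{\kappa x}(s).
\end{equation}
Indeed, a change of variables gives $\Omega(\kappa x)\Phi_{\kappa x}(\kappa s)=\Omega(x)\Phi_x(s)$, and $\Omega$ is decreasing. The second inequality holds because the likelihood ratio of $\pi_x$ to $\pi_{\kappa x}$ is nondecreasing. By (\ref{ecoup}), the map $s'=\Phi_{\kappa x}^{-1}(\Phi_x(s))$, which carries $\pi_x$ to $\pi_{\kappa x}$, satisfies $\kappa s\le s'\le s$. Take $x=\eta\nu$ and $\kappa=\eta'/\eta$, and integrate Lemma \ref{l2}(iv) along this map. By (\ref{eder}),
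\[
\frac{\Delta'(\eta)}{\Omega(\eta\nu)}\le\frac{\Delta'(\eta')}{\Omega(\eta'\nu)}\qquad\text{for }0<\eta'\le\eta\le1,\ \eta'\le\tfrac12 .
\]
Setting $\eta'=\eta_*$ shows that $\Delta'\le0$ to the right of $\eta_*$. Setting $\eta=\eta_*$ shows that $\Delta'\ge0$ to its left.
\end{IEEEproof}

\section{The Capacity-Equivocation Region}

In this section there is no public channel. For $0=N_0\le N_1\le\dots\le N_K=N$, define
\begin{equation}\label{eB}
\chi_j(\eta)=g(\eta N_j)-g(\eta N_{j-1}),\qquad B_k(\xi)=\sum_{j\ge k}\big[\chi_j(\eta_j)-\chi_j(\xi)\big]^+ ,
\end{equation}
with $B_{K+1}=0$.

\begin{thm}\label{t2}
For every finite $\Xi\subset[0,1-\eta_1]$, the capacity-equivocation region of the pure-loss bosonic broadcast channel is the union, over $N_1,\dots,N_{K-1}$, of the nonnegative tuples satisfying
\begin{align}
\sum_{j\ge k}R_j&\le B_k(0),\label{er}\\
R_e(S,\xi)&\le\sum_{j\in S,\,j<k}R_j+B_k(\xi)\label{ee}
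\end{align}
for all $1\le k\le K+1$, all $S$ and all $\xi\in\Xi$.
\end{thm}

\begin{cor}\label{c1}
The secrecy capacity region against $\xi\in[0,1-\eta_1]$ is the union of the boxes
\begin{equation}\label{ebox}
0\le R_k\le\big[g(\eta_kN_k)-g(\eta_kN_{k-1})-g(\xi N_k)+g(\xi N_{k-1})\big]^+,\qquad1\le k\le K .
\end{equation}
The layered secrecy region is given by the same formula with $\xi$ replaced by $\eta_{k+1}$ in the $k$th bound. Both regions are unchanged if the unnormalized leakage must tend to zero.
\end{cor}

\begin{rem}
For $K=2$ and $\xi=0$, (\ref{ebox}) is the broadcast region of \cite{gse1,epni}. For $K=1$ and $\xi=1-\eta_1$, it is the secrecy capacity of \cite{gse2,wq}. For $K=2$ and general $\xi$, it is the bosonic counterpart of the Gaussian region of \cite{bmk}.
\end{rem}

\begin{IEEEproof}[Proof of Theorem \ref{t2}]

\textit{Achievability}: We combine the secret superposition scheme of \cite{bmk} with random hashing, used in the manner of \cite{yag}. By continuity we may assume that $0<N_1<\dots<N_K<N$ and that (\ref{er}) is strict for $k\le K$. Let $\delta>0$ be small. We ignore the rounding of lengths to whole bits.

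1) \textit{Codebook Generation}: Layer $j$ is indexed by a binary string $M_j$ of rate $\chi_j(\eta_j)-\delta$. Its words $\alpha_j(M_j)\in\mathbb C^n$ have independent $\mathcal{CN}(0,N_j-N_{j-1})$ letters. Let $G_k$ be independent uniformly random binary matrices, where $G_k$ maps $M_{\ge k}$ to a string $W_k$ of rate $R_k$.

The map $M\mapsto W$ is onto with probability tending to one. To see this, consider the nontrivial combinations of rows in which $k$ is the least message index involved. There are at most $\exp(n\sum_{j\ge k}R_j)$ of them. Each is a uniformly random linear functional of $M_{\ge k}$, so it vanishes with probability at most $\exp(-n(B_k(0)-K\delta))$.

2) \textit{Encoding}: The transmitter picks $M$ uniformly among the preimages of $w$. It sends the coherent state with amplitude $\sum_j\alpha_j(M_j)$. When the map is onto, $M$ is uniform, so we analyze the scheme for uniform $M$. By Markov's inequality, the energy constraint holds with probability at least $1-N_K/N$. Every other bad event below has vanishing probability, so one code meets all the requirements.

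3) \textit{Decoding}: Receiver $k$ decodes $M_K,M_{K-1},\dots,M_k$ in turn, undoing each decoded displacement. It then applies $G_k$.

4) \textit{Error Probability Analysis}: Suppose the layers above $j$ have been removed correctly. After averaging over the codebooks below $j$, the undisturbed state is the one in (F2). Since $\chi_j(\eta_k)\ge\chi_j(\eta_j)$ for $j\ge k$, the test for layer $j$ fails on this state with exponentially small expected probability. By the gentle measurement lemma \cite{wilde}, the same holds for the whole sequence of at most $K$ tests.

5) \textit{Equivocation Calculation}: Fix $\xi\in\Xi$, and let $\ell$ be the number of receivers with $\eta_j>\xi$. For $j\le\ell$, split $M_j$ into a prefix $T_j$ and a suffix of rate $\chi_j(\xi)+\delta$. For $j>\ell$, let $T_j$ be empty.

Fix $T$ and $M_{>\ell}$, and consider the eavesdropper's state averaged over the suffixes. Replace the average over the suffix of layer $j$ by the Gaussian average, for $j=1,\dots,\ell$ in turn. The higher layers act as a mixture of displacements, which contracts the trace norm. So by (F2), each replacement has exponentially small expected cost. The final state does not depend on $T$. We can thus fix codebooks for which, for every $\xi\in\Xi$,
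\begin{equation}\label{eT}
\text{the state of $TY_\xi$ is exponentially close to a product state.}
\end{equation}
The eavesdropper's states now span a finite-dimensional space. By (F3) there are $\epsilon_n\to0$ with
\[
H_{\min}^{\epsilon_n}(M_{\ge k}|Y_\xi)\ge H_{\min}^{\epsilon_n}(T_{\ge k}|Y_\xi)\ge n(B_k(\xi)-2K\delta).
\]
Given $S$, define $\tau_{K+1}=0$ and
\[
\tau_k=\min\big\{\tau_{k+1}+R_k\mathbf 1_{k\in S},\ [B_k(\xi)-(2K+1)\delta]^+\big\}.
\]
Then $\tau_k\ge\tau_{k+1}$. Let $V_k$ be the prefix of $W_k$ of rate $\tau_k-\tau_{k+1}$. If this rate is positive, then for any fixed $G_{>k}$,
\[
H_{\min}^{\epsilon_n}(M_{\ge k}|Y_\xi V_{>k})\ge n(\tau_k-\tau_{k+1}+\delta).
\]
By (F3), with probability tending to one, $V_k$ is asymptotically uniform and independent of $Y_\xi V_{>k}$. By (F1),
\[
H(W_S|Y_\xi)\ge H(V_1,\dots,V_K|Y_\xi)\ge n\tau_1-o(n).
\]
Unfolding the recursion shows that $\tau_1$ is within $(2K+1)\delta$ of the smallest right side of (\ref{ee}). There are finitely many pairs $(S,\xi)$, so one choice of matrices serves them all.

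\textit{Converse}: We state the main step with a side system $F$, so that it also applies in Section V.

\begin{lem}\label{l3}
Let the $\rho^w$ be shareable states of $X^nF$ with average energy at most $nN$. Use the curves of type II, or those of type I if $F$ is trivial. There are $0=\theta_0\le\theta_1\le\dots\le\theta_K=1$ such that, for all $k$ and all $\xi\in[0,1-\eta_1]$,
\begin{equation}\label{el3}
\frac1n\sum_{j\ge k}\big[I(W_j;Y_{\eta_j}F|W_{>j})-I(W_j;Y_\xi F|W_{>j})\big]^+\le B_k(\xi),
\end{equation}
where $B_k$ is defined as in (\ref{eB}) with $\chi_j=\psi_{\theta_j}-\psi_{\theta_{j-1}}$.
\end{lem}

\begin{IEEEproof}
Project each $\rho^w$ onto at most $L$ photons and normalize. Then mix it, with weight $1/L$, with a fixed regular product state of $X^n$ and $F$ that has cutoff $L$ and energy at most $nN$. These steps preserve shareability and the energy constraint. By (F1), all the entropies converge as $L\to\infty$. The $\theta_j$ range over a compact set, on which $B_k(\xi)$ is continuous. So we may assume that the states are regular with a common cutoff.

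For $0\le j\le K$, let $h_j(\eta)=\frac1nH(Y_\eta F|W_{>j})$. Theorem \ref{t1} applies to each $h_j$. Also $h_j-h_{j-1}=\frac1nI(W_j;Y_\eta F|W_{>j})$ is nondecreasing in $\eta$, by data processing. Write $\Delta_j=h_j-\psi_{\theta_j}$, with $\theta_0=0$ and $\theta_K=1$. For $1\le j<K$ we have $\eta_{j+1}\le1/2$, so we can choose $\theta_j$ to make $\Delta_j$ peak at $\eta_{j+1}$. By Theorem \ref{t1}(a), $\Delta_K$ peaks at $\eta_{K+1}=0$. For $2\le j\le K$,
\[
\psi_{\theta_{j-1}}'(\eta_j)=h_{j-1}'(\eta_j)\le h_j'(\eta_j)\le\psi_{\theta_j}'(\eta_j),
\]
so $\theta_{j-1}\le\theta_j$.

Let $\ell$ be the number of receivers with $\eta_j>\xi$. On both sides of (\ref{el3}), the terms with $j>\ell$ vanish, and in the other terms the positive part may be dropped. For $k\le\ell$, the left side minus the right side is
\[
\big[\Delta_\ell(\eta_\ell)-\Delta_\ell(\xi)\big]+\sum_{j=k}^{\ell-1}\big[\Delta_j(\eta_j)-\Delta_j(\eta_{j+1})\big]+\big[\Delta_{k-1}(\xi)-\Delta_{k-1}(\eta_k)\big].
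\]
The first bracket is nonpositive because $\eta_{\ell+1}\le\xi<\eta_\ell$. The others are nonpositive because $\Delta_j$ peaks at $\eta_{j+1}$. The one exception is the last bracket when $k=1$. It then equals $h_0(\xi)-h_0(\eta_1)$, which is nonpositive by Theorem \ref{t1}(b).
\end{IEEEproof}

For a reliable sequence of codes, Fano's inequality gives
\[
H(W_j|W_{>j},Y_\xi F)\le I(W_j;Y_{\eta_j}F|W_{>j})-I(W_j;Y_\xi F|W_{>j})+o(n).
\]
Summing over $j\ge k$ and using Lemma \ref{l3}, we obtain
\begin{equation}\label{econv}
H(W_{\ge k}|Y_\xi F)\le nB_k(\xi)+o(n).
\end{equation}
Take $F$ trivial and the curves of type I, with $N_j=\theta_jN$. Pass to a subsequence along which the $\theta_j$ converge. For $\xi=0$, (\ref{econv}) gives (\ref{er}). Finally,
\[
H(W_S|Y_\xi)\le\sum_{j\in S,\,j<k}H(W_j)+H(W_{\ge k}|Y_\xi)
\]
gives (\ref{ee}). The stated union is closed by compactness.
\end{IEEEproof}

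\begin{IEEEproof}[Proof of Corollary \ref{c1}]
For achievability, omit the hashing and take $W_j=T_j$. For layered secrecy, take $W_j$ to be the prefix $T_j$ defined with $\xi=\eta_{j+1}$. It is contained in the prefix defined with any smaller $\xi$. In both cases (\ref{eT}) and (F1) show that the unnormalized leakage tends to zero.

The converse for layered secrecy is (\ref{ee}) with $S=\{1,\dots,k\}$ and $\xi=\eta_{k+1}$.

Against a single $\xi$, (\ref{econv}) gives $\sum_{j\ge k}R_j\le B_k(\xi)$ for all $k$. We turn these sum bounds into a box by an argument valid for both families of curves. Let $\lambda_j$ be the atomless measure on $[0,1]$ with $\lambda_j([0,\theta])=[\psi_\theta(\eta_j)-\psi_\theta(\xi)]^+$. Since slopes increase with $\theta$, we have $\lambda_1\ge\dots\ge\lambda_K\ge0$. Let $\lambda$ agree with $\lambda_j$ on $(\theta_{j-1},\theta_j]$, so that $B_k(\xi)=\lambda((\theta_{k-1},1])$. For $1\le k\le K+1$, let $\theta'_{k-1}$ be the largest $\theta$ with $\lambda((\theta,1])=\sum_{j\ge k}R_j$. These points are ordered, $\theta'_K=1$, and $\theta'_{k-1}\ge\theta_{k-1}$. Hence
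\[
R_k=\lambda((\theta'_{k-1},\theta'_k])\le\lambda_k((\theta'_{k-1},\theta'_k]).
\]
Lowering $\theta'_0$ to $0$ gives (\ref{ebox}).
\end{IEEEproof}

\section{The Secrecy Capacity Region With a Public Quantum Channel}

We now allow the codes of Definition \ref{d3}. A receiver with $\eta_k\le\xi$ can be simulated by the eavesdropper and gets rate zero, so we assume $\xi<\eta_K$. Define
\[
\Gamma_k(m)=g(m+\eta_kN)-g(m+\xi N),\qquad\Gamma_k(\infty)=0 .
\]
This function is strictly decreasing in $m$.

\begin{thm}\label{t3}
Let $0\le\xi<\eta_K$ and $\xi\le1-\eta_1$. With a public quantum channel, the secrecy capacity region of the pure-loss bosonic broadcast channel is the union, over $\infty=m_0\ge m_1\ge\dots\ge m_K=0$, of the boxes
\begin{equation}\label{epub}
0\le R_k\le\Gamma_k(m_k)-\Gamma_k(m_{k-1}),\qquad1\le k\le K .
\end{equation}
If $K=2$ and $\eta_1>\eta_2$, this region is strictly larger than that of Corollary \ref{c1}. In fact, at the corner of every box (\ref{ebox}) with $0<N_1<N$, the rate $R_1$ can be increased without lowering $R_2$.
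\end{thm}

\begin{rem}
A classical public channel does not enlarge the region of Corollary \ref{c1}. If all terminals receive the same classical variable, we condition every entropy in Lemma \ref{l3} on it. Theorem \ref{t1}(d) applies to the resulting ensembles, and the converse is unchanged.
\end{rem}

\begin{rem}
For $K=2$, a strict gain needs only one extra mode per use, with a finite photon budget, divided equally among the three terminals. This is itself a pure-loss broadcast channel, and its secrecy capacity region is $\{0\}$. So for parallel bands with separate photon budgets, the secrecy capacity region can exceed the sum of the individual regions.
\end{rem}

\begin{rem}
Take $K=2$, $\eta_1>\eta_2$ and $\xi=0$, so that the eavesdropper sees only the public channel. The secret rates (\ref{epub}) then go beyond the ordinary capacity region of the main channel.
\end{rem}

\begin{rem}
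If $m=N/P$ and $N\to\infty$, then $\Gamma_k(m)\to\log\frac{1+\eta_kP}{1+\xi P}$. For $K=2$ and $\xi>0$, the limit of (\ref{epub}) is thus the classical Gaussian region of \cite{bmk}, for complex signals with unlimited power and noise variances $1/\eta_1$, $1/\eta_2$ and $1/\xi$.
\end{rem}

\begin{IEEEproof}

\textit{Achievability}: By continuity, assume that $\infty>m_1>\dots>m_K=0$, and design the code for a budget slightly below the true one. Each use now has $K$ modes. The first is the input of the main channel. Every terminal receives its own copy of the coherent state of the other $K-1$. A terminal with transmissivity $\eta$ therefore sees the amplitude vector multiplied by $D_\eta=\operatorname{diag}(\sqrt\eta,1,\dots,1)$. For a fixed code the public states span a finite-dimensional space, as Definition \ref{d3} requires.

Draw the letters of layer $j$ from $\mathcal{CN}(0,Q_j)$, where
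\[
Q_1=qq^{T},\quad q=\big(\sqrt N,\sqrt{m_1-m_2},\dots,\sqrt{m_{K-1}-m_K}\big)^{T},\qquad Q_j=\Lambda e_je_j^{T}\quad(j\ge2).
\]
Here $e_j$ is the $j$th unit vector and $\Lambda$ is large. Put
\[
\phi_j(\eta)=\tr g\big(D_\eta(Q_1+\dots+Q_j)D_\eta\big),\qquad\phi_0=0,\qquad\chi_j=\phi_j-\phi_{j-1}.
\]
As $\Lambda\to\infty$, the matrix in $\phi_j$ has $j-1$ eigenvalues equal to $\Lambda+O(1)$. The others converge to the eigenvalues of its principal submatrix on the coordinates $1,j+1,\dots,K$. That submatrix has rank at most one and trace $\eta N+m_j$. Hence $\phi_j(\eta)-(j-1)g(\Lambda)\to g(m_j+\eta N)$ for $j\ge1$, and
\[
\chi_j(\eta_j)-\chi_j(\xi)\to\Gamma_j(m_j)-\Gamma_j(m_{j-1})>0 .
\]
The decoding analysis of Section IV and the proof of (\ref{eT}) used only (F2), the inequality $\chi_j(\eta_j)>\chi_j(\xi)$, and the fact that $\chi_j$ is nondecreasing. The last holds here by data processing. Taking $W_j=T_j$ therefore achieves (\ref{epub}), with vanishing unnormalized leakage.

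\textit{Converse}: By Definition \ref{d3}, the marginals on $X^nF_k$ are all equal to one shareable state of $X^nF$. So (\ref{econv}) holds with the curves of type II. Secrecy gives $\sum_{j\ge k}R_j\le B_k(\xi)$ for all $k$. The last paragraph of the proof of Corollary \ref{c1} turns these bounds into (\ref{epub}), with $m_k=1/\theta'_k-1$.

\textit{Strict Inclusion}: Let $K=2$ and $0<N_1<N$. Choose $m\in(0,\infty)$ with $\Gamma_2(m)=g(\eta_2N_1)-g(\xi N_1)$. Then (\ref{epub}) with $m_1=m$ gives the same bound on $R_2$ as (\ref{ebox}). Put $d(\eta)=g(m+\eta N)-g(\eta N_1)$. The gain in $R_1$ is $d(\eta_1)-d(\xi)$. Since $d(\eta_2)=d(\xi)$, there is an $\eta_*\in(\xi,\eta_2)$ with $d'(\eta_*)=0$. By (\ref{eg}),
\[
d'(\eta)=\int_0^1\big((N-N_1)s-mN_1\big)\,\omega_\eta(s)\,ds,\qquad\omega_\eta(s)=\frac1{(s+m+\eta N)(s+\eta N_1)} .
\]
The linear factor changes sign once, from negative to positive. For $\eta>\eta_*$, the ratio $\omega_\eta/\omega_{\eta_*}$ is strictly increasing in $s$. Hence $d'(\eta)>0$ for $\eta>\eta_*$, and $d(\eta_1)>d(\eta_2)=d(\xi)$.
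\end{IEEEproof}

\section{Conclusion}

We determined the capacity-equivocation region of the pure-loss bosonic broadcast channel under a mean photon number constraint. Gaussian superposition of coherent states with hashing is optimal at all transmissivities, so entangled inputs bring no gain. We also determined the secrecy capacity region with a public quantum channel. For two receivers of unequal strength, both stronger than the eavesdropper, it is strictly larger than the region without that channel. Our results do not cover thermal noise. Theorem \ref{t1}(d) is proved only for points of contact up to $1/2$, which is all that a passive broadcast network requires.

\end{document}
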